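\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathrm{E}}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\D}{\mathcal{D}}

\begin{document}

\title{Compressed Sensing of Arbitrary Sources with an\\ Interleaved Partial DFT Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine the fundamental limits of partial discrete Fourier transform (DFT) sensing for signals with arbitrarily dependent entries. The entries are randomly permuted and phase-rotated before the transform, and the sampling ratio and the Gaussian noise level are fixed. Uniformly over all signal distributions of bounded average power, the mutual information per entry is asymptotically given by a scalar variational formula. The formula involves the signal only through its behavior in white Gaussian noise. Suppose also that the signal is information stable with uniformly integrable power (for example, stationary and ergodic) and that the minimizer is unique. Then the minimum mean-square error converges to a fixed point of the state evolution of turbo compressed sensing, and the exact extrinsic distribution of a DFT coefficient is asymptotically Gaussian.
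\end{abstract}

\begin{IEEEkeywords}
Compressed sensing, partial DFT matrix, interleaver, sources with memory, mutual information, state evolution.
\end{IEEEkeywords}

\section{Introduction}
Turbo compressed sensing \cite{MYP} alternates between two modules. Module A processes the partial DFT measurements, and module B denoises the signal as if it were observed in additive white Gaussian noise (AWGN). For independent and identically distributed (i.i.d.) Bernoulli-Gaussian entries, Ma, Yuan and Ping derived a state evolution from three heuristic assumptions. They found that its fixed point agrees with the replica prediction of \cite{TCVS}. The signal distribution enters their recursion through a single function, its minimum mean-square error (MMSE) in AWGN. This suggests a much wider principle. Once an interleaver separates the two modules, as in a turbo code \cite{Berrou}, the limits of sensing \emph{any} signal should be determined by the limits of denoising it. The question matters because the signals met in applications, such as images and low-rank matrices \cite{Xue}, are far from i.i.d.

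For i.i.d. signals, replica formulas have been proved for Gaussian matrices \cite{RP,BDMK}, for certain products of random matrices \cite{BMMK}, and for rotationally invariant matrices under a high-temperature condition \cite{LFSW}. For the DFT, the formula was proved for Gaussian entries with known support \cite{TCSV} and conjectured for unknown support \cite{TCVS}. The closest work to ours is that of Reeves \cite{Reeves}. He postulated formulas for general signal distributions and orthogonally invariant matrices, including the binary divergence term that appears below. Universality theorems for fast transforms \cite{DSL,WZF,GJKP} and for non-separable denoisers \cite{LWF} describe iterative algorithms or convex estimators, and not the mutual information or the optimal error.

In this paper, we prove the principle for the interleaved partial DFT matrix, at every fixed sampling ratio and positive noise level. Theorem~\ref{th:mi} gives the mutual information for every signal distribution of bounded power. It needs no independence, stationarity or ergodicity, and it holds however many fixed points the state evolution has. Theorem~\ref{th:mmse} gives the MMSE and the extrinsic distributions, under a stability assumption and when the variational formula has a unique minimizer. Corollary~\ref{co:opt} shows that, on a class of signals closed under rotations, no matrix of the same size and power has asymptotically larger worst-case mutual information.

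The proof has one part for each module. The first uses the recursion of the fast Fourier transform (FFT) to treat independent entries. It draws on the doubling method \cite{GN}, on the use of symmetry and influences in \cite{KKMPSU}, and on the Hamilton--Jacobi approach to inference \cite{Mourrat}. The second part passes to arbitrary dependence by replacing the measurements with AWGN channels, one batch of entries at a time. Revealing a few entries is known to make a posterior nearly independent \cite{Montanari,CKPZ}, except near a phase transition. Our key observation is that the replacement can be organized as a minimization, and that a minimizer is rarely near a phase transition.

\section{Problem Description}
Let $\bm x\in\mathbb C^N$ be a random signal with a known distribution, subject only to
\begin{equation}\label{eq:power}
\E\|\bm x\|^2\le N .
\end{equation}
Let $\bm F=\bm F_N$ be the unitary DFT matrix, with rows and columns indexed from $0$. Let $\bm S$ select $M$ of its rows uniformly at random. We fix $\alpha\in(0,1)$ and $\sigma^2>0$, write $b=1/\sigma^2$, and let $N\to\infty$ with $M/N\to\alpha$. The symbols $w$ and $\bm w$ denote fresh noise with i.i.d. $\CN(0,1)$ entries. Logarithms are natural, and
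\[
d(\alpha\|q)=\alpha\log\frac{\alpha}{q}+(1-\alpha)\log\frac{1-\alpha}{1-q}.
\]

\subsection{Standard Partial DFT Matrix}\label{sec:standard}
The matrix $\bm{SF}$ of \cite{MYP} can be badly aligned with a signal that is not i.i.d. Let $N$ be even, let the odd entries of $\bm x$ vanish, and let the even entries be i.i.d. $\CN(0,2)$. Then $\bm{Fx}$ consists of $N/2$ independent $\CN(0,1)$ variables, each appearing twice. For $\alpha=1/2$, the mutual information per entry between $\bm x$ and $\bm{SFx}+\sigma\bm w$ tends to
\begin{equation}\label{eq:bad}
\tfrac14\log(1+b)+\tfrac18\log(1+2b).
\end{equation}
A quarter of the measurements are repetitions. Multiplying the entries by random signs, as in \cite{Xue}, or by random phases leaves \eqref{eq:bad} unchanged.

\subsection{Interleaved Partial DFT Matrix}
We therefore consider
\begin{equation}\label{eq:model}
\bm y=\bm{Ax}+\sigma\bm w,\qquad \bm A=\bm{SF\Pi},\qquad \bm z=\bm{F\Pi x}.
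\end{equation}
The \emph{interleaver} $\bm\Pi$ is a uniformly random permutation followed by a diagonal matrix $\bm\Theta$ of i.i.d. uniform phases. The signal, the permutation, $\bm\Theta$, $\bm S$ and the noise are independent, and the receiver knows $\bm S$ and $\bm\Pi$. Randomizers of this kind are common in practice \cite{Do}, and multiplication by $\bm A$ still takes $O(N\log N)$ operations.

The denoising problem is described by $\bm r_\eta=\sqrt\eta\,\bm x+\bm w$. Define
\begin{equation}\label{eq:ix}
i_{\bm x}(\eta)=\frac1N D\big(P_{\bm r_\eta|\bm x}\,\big\|\,P_{\bm r_\eta}\big).
\end{equation}
This is a function of the realization $\bm x$, and its mean is $I(\bm x;\bm r_\eta)/N\le\log(1+\eta)$. By data processing, it is nondecreasing in $\eta$.

\section{Mutual Information and State Evolution}
\subsection{Mutual Information}
\begin{theorem}\label{th:mi}
Fix $\alpha\in(0,1)$ and $\sigma^2>0$. In the model \eqref{eq:model},
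\begin{equation}\label{eq:main}
\frac1N I(\bm x;\bm y|\bm A)=\Lambda_N+o(1),\qquad
\Lambda_N=\E\inf_{0<q<1}\big[i_{\bm x}(bq)+d(\alpha\|q)\big],
\end{equation}
where the error tends to zero uniformly over all distributions of $\bm x$ that satisfy \eqref{eq:power}.
\end{theorem}

The infimum lies inside the expectation, so different components of a non-ergodic signal may operate at different effective signal-to-noise ratios (SNRs). Note that $0\le\Lambda_N\le\log(1+b)$, and that $\Lambda_N$ does not change when $\bm x$ is multiplied by a fixed unitary matrix.

\begin{corollary}\label{co:opt}
(a) Theorem~\ref{th:mi} also holds when $\bm A$ consists of $M$ rows of a Haar unitary matrix.

(b) Let $\mathcal C_N$ be a nonempty class of distributions that satisfy \eqref{eq:power}, closed under unitary transformations. Let $\bm A'$ be any $M\times N$ matrix with $\|\bm A'\|_F^2\le M$, either deterministic or independent of the signal and noise. Then, with $\bm A$ as in \eqref{eq:model},
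\[
\inf_{\mathcal C_N}I(\bm x;\bm A'\bm x+\sigma\bm w|\bm A')\le\inf_{\mathcal C_N}I(\bm x;\bm y|\bm A)+o(N).
\]
\end{corollary}

\subsection{Fixed Point of State Evolution}
The following assumption gives the signal a single limiting denoising curve.

\begin{assumption}\label{as:stable}
The variables $\|\bm x\|^2/N$ are uniformly integrable. The signal is information stable: there is a deterministic function $\mathcal I$ such that $i_{\bm x}(\eta)\to\mathcal I(\eta)$ in $L^1$ for every $\eta\ge0$.
\end{assumption}

We have $i_{\bm x}(\eta)=\E[-N^{-1}\log p(\bm r_\eta)|\bm x]-\log(\pi e)$. Hence every stationary ergodic process obeying \eqref{eq:power} satisfies Assumption~\ref{as:stable}, by the $L^1$ Shannon--McMillan theorem for densities \cite{Barron}. The function $\mathcal I$ is nondecreasing, concave and $1$-Lipschitz. Where its derivative exists, we write $mmse(\eta)=\mathcal I'(\eta)$. By \cite{GSV}, this is the limiting MMSE per entry of $\bm x$ given $\bm r_\eta$.

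\begin{theorem}\label{th:mmse}
Under \eqref{eq:power} and Assumption~\ref{as:stable},
\begin{equation}\label{eq:limit}
\frac1N I(\bm x;\bm y|\bm A)\to\min_{0<\eta<b}\big[\mathcal I(\eta)+d(\alpha\|\sigma^2\eta)\big].
\end{equation}
For each $\sigma^2$, the minimizer $\eta_\star$ is unique for all but countably many $\alpha$. Whenever it is unique, the following hold.

(a) $\mathcal I$ is differentiable at $\eta_\star$, and $N^{-1}\E\|\bm x-\E[\bm x|\bm y,\bm A]\|^2\to mmse(\eta_\star)$.

(b) There is $v_\star\ge0$ such that
\begin{equation}\label{eq:fixed}
\frac1{\eta_\star}=\frac{v_\star+\sigma^2}{\alpha}-v_\star,\qquad
mmse(\eta_\star)=\frac{v_\star}{1+\eta_\star v_\star}.
\end{equation}

(c) Let $k$ be a uniformly chosen unselected row. The conditional distribution of $z_k$ given $(\bm y,\bm S,\bm\Pi,k)$, centered at its mean, converges weakly in probability to $\CN(0,v_\star)$.
\end{theorem}

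Equations \eqref{eq:fixed} are the fixed point equations of \cite[Proposition~1]{MYP}, with the scalar MMSE replaced by that of the whole signal. Formula \eqref{eq:limit} identifies which fixed point is the optimal one. Part (c) is the counterpart, for the exact posterior, of the Gaussian approximation in \cite[Assumption~3]{MYP}.

\section{Proof of Theorem~\ref{th:mi}}
\subsection{Preliminaries}
Let $z$ be a scalar, and let $e(s)$ be its MMSE given side information $\xi$ and $\sqrt s\,z+w$. Then
\begin{equation}\label{eq:immse}
I(z;\sqrt s\,z+w|\xi)=\int_0^s e(s')\,ds',\qquad e(s+s')\le\frac{e(s)}{1+s'e(s)}.
\end{equation}
The identity is the I-MMSE relation \cite{GSV}, which also holds for vectors. The inequality follows by using an additional observation of SNR $s'$ linearly.

Let $E$ be an event determined by $\bm x$. The quantity $N\E[i_{\bm x}(\eta)|E]-I(\bm x;\bm r_\eta|E)$ equals $D(P_{\bm r_\eta|E}\|P_{\bm r_\eta})$, so
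\begin{equation}\label{eq:event}
0\le N\E[i_{\bm x}(\eta)|E]-I(\bm x;\bm r_\eta|E)\le\log\frac1{\Pr(E)}.
\end{equation}

The first part of the next lemma is a form of Wasserstein continuity (cf.\ \cite{PW}).

\begin{lemma}\label{le:cont}
(a) Let $\bm u,\bm u'$ have dimension at most $m$, with $\E\|\bm u-\bm u'\|^2\le m\delta$. For any side information $\xi$,
\[
|I(\bm u;\bm u+\bm w|\xi)-I(\bm u';\bm u'+\bm w|\xi)|\le3m\sqrt\delta .
\]
(b) Over any family in which $|z|^2$ is uniformly integrable, $\E|\E[z|\xi,Y]-\E[z|\xi]|^2\to0$ uniformly as $I(z;Y|\xi)\to0$.
\end{lemma}
\begin{IEEEproof}
(a) Write $\bm u+\bm w$ as the sum of $\bm u'+\sqrt{1-\theta}\,\bm w_1$ and $\bm u-\bm u'+\sqrt\theta\,\bm w_2$. The information in the sum is at most the sum of the informations in these two channels. The MMSE at SNR $s$ is at most $m/s$, so the first is at most $I(\bm u';\bm u'+\bm w|\xi)-m\log(1-\theta)$. The second is at most $m\log(1+\delta/\theta)$. Take $\theta=\sqrt\delta/(1+\sqrt\delta)$, and then exchange $\bm u$ and $\bm u'$.

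(b) For bounded $z$, this follows from Pinsker's inequality. The general case follows by truncation.
\end{IEEEproof}

If observations $Y_j$ are conditionally independent given $\bm x$, then $f(T)=I(\bm x;Y_T)$ is nondecreasing and \emph{submodular}: the increment $f(T\cup J)-f(T)$ is nonincreasing in $T$. The following property is standard (cf.\ \cite{Lovasz}).

\begin{lemma}\label{le:tie}
Let $f$ be submodular, and partition its ground set into groups. Let $T$ be a random set that is independent across groups, and suppose that each element of a group $G$ belongs to $T$ with probability $p_G$. Then $\E f(T)$ does not increase if the groups are \emph{tied}, that is, if each $G$ is included entirely with probability $p_G$ and omitted otherwise.
\end{lemma}
\begin{IEEEproof}
Let $G=\{1,\dots,g\}$, write $[j]=\{1,\dots,j\}$, and fix $U=T\setminus G$. Submodularity gives
\[
f(T)-f(U)\ge\sum_{j\in T\cap G}\big[f(U\cup[j])-f(U\cup[j-1])\big].
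\]
The right side has mean $p_G[f(U\cup G)-f(U)]$. Repeat for each group.
\end{IEEEproof}

The interleaver gives $\E[(\bm{\Pi x})(\bm{\Pi x})^{\rm H}]=N^{-1}\E\|\bm x\|^2\,\bm I$. Hence one row contributes at most $\log(1+b)$ to the mutual information. In the rest of this section we may therefore select the rows independently with probability $\alpha$, at a cost of $o(N)$.

\subsection{Upper Bound}
We first show that, for every signal and every $q\in(0,1)$,
\begin{equation}\label{eq:upper}
I(\bm x;\bm y|\bm A)\le I(\bm x;\bm r_{bq})+Nd(\alpha\|q).
\end{equation}
For $k=0,\dots,N-1$ in turn, replace the randomly selected observation of $z_k$ by a certain observation of SNR $bq$. The final experiment is equivalent to $\bm r_{bq}$. Step $k$ reduces the information by $\alpha I_k(b)-I_k(bq)$, where $I_k(s)$ is the information in $\sqrt s\,z_k+w$ given the other observations.

Let $e$ be the corresponding MMSE at $s=bq$. By \eqref{eq:immse},
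\[
I_k(b)-I_k(bq)\le\log(1+(1-q)be),\qquad I_k(bq)\ge-\log(1-qbe).
\]
Put $p=q(1+(1-q)be)$, so that $1-p=(1-q)(1-qbe)$. Then
\[
\alpha I_k(b)-I_k(bq)\le\alpha\log\frac pq+(1-\alpha)\log\frac{1-p}{1-q}=d(\alpha\|q)-d(\alpha\|p)\le d(\alpha\|q),
\]
which proves \eqref{eq:upper}.

Now fix $\varepsilon>0$ and let $q_j=\alpha e^{-j\varepsilon}$ for $j\ge0$. Let $c=c(\bm x)$ minimize $i_{\bm x}(bq_j)+d(\alpha\|q_j)$ over $j$. Since $i_{\bm x}$ is nondecreasing, this minimum is within $\varepsilon$ of the infimum in \eqref{eq:main}. Since $d(\alpha\|q_j)\ge\alpha j\varepsilon-\log2$, the mean of $c$ is bounded uniformly in $N$ and in the signal, and so is its entropy $H(c)$. Apply \eqref{eq:upper} conditionally on $c$, with $q=q_c$, and use \eqref{eq:event}. This gives
\begin{equation}\label{eq:upperfinal}
I(\bm x;\bm y|\bm A)\le H(c)+I(\bm x;\bm y|\bm A,c)\le N(\Lambda_N+\varepsilon)+O(1).
\end{equation}

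\subsection{Module A: The DFT with Independent Inputs}
Fix a finite alphabet $\X\subset\mathbb C$ whose elements have modulus at most $B$. Let $\nu$ be a probability measure on the set of distributions on $\X$. It describes the \emph{a priori} messages. Put
\[
I_\nu(\eta)=\int I_{x\sim\mu}(x;\sqrt\eta\,x+w)\,\nu(d\mu),\qquad
\Lambda(\nu)=\min_{0<q<1}\big[I_\nu(bq)+d(\alpha\|q)\big].
\]
Let $n$ be a power of two. In this subsection, $\mu_0,\dots,\mu_{n-1}$ are drawn i.i.d. from $\nu$, the entries $x_j\sim\mu_j$ are drawn independently, and $\bm z=\bm F_n\bm{\Theta x}$. All informations and estimates are conditioned on $(\mu_j)$ and $\bm\Theta$. For a power of two $W\le n$, we split the frequencies into $n/W$ consecutive \emph{bands} of width $W$.

\begin{proposition}\label{pr:A}
Fix $\X$, $W$ and $\varepsilon>0$. Let $T$ contain each band independently with probability $\alpha$. For all large $n$, with probability at least $1-\varepsilon$, the set $T$ satisfies
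\begin{equation}\label{eq:good}
I(\bm x;\sqrt b\,\bm z_T+\bm w)\ge n(\Lambda(\nu)-\varepsilon)\quad\text{for every }\nu .
\end{equation}
\end{proposition}

The proof takes five steps. In the first four, $\nu$ is fixed.

\medskip\noindent\textit{1) A monotone limit:}

Let $q\in[0,1]$ and $\beta=(1-q)b$. Observe all of $\bm z$ at SNR $bq$, and also observe $y_j=\sqrt\beta\,z_j+w_j$ for $j$ in a \emph{mask} $T$. The total SNR is thus $b$ on $T$ and $bq$ elsewhere. Let $f(T)$ be the mutual information. One frequency changes $f$ by at most $C_0=\log(1+bB^2)$. Let $v_j(T)\in[0,B^2]$ be the MMSE of $z_j$ under the mask $T\setminus\{j\}$.

Select each frequency with probability $1-e^{-s}$ and each band with probability $1-e^{-t}$, all independently, and let $T$ be the union. Define
\[
\Phi_n(s,t,q)=\frac1n\E f(T),\qquad
\Gamma_n(s,t,q)=\frac1n\E\sum_{j\notin T}\log(1+\beta v_j(T)).
\]
By submodularity and the I-MMSE relation, $\Phi_n$ is concave in each variable and Lipschitz uniformly in $n$. By \eqref{eq:immse},
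\begin{equation}\label{eq:deriv}
\partial_s\Phi_n\le\Gamma_n,\qquad \partial_q\Phi_n=\frac bn\E\sum_{j\notin T}v_j(T).
\end{equation}

Let $K$ be a power of two, and consider length $Kn$. Let $\bm u^{(l)}$ be the length-$n$ DFT of the entries of $\bm{\Theta x}$ with index congruent to $l$ modulo $K$. The FFT recursion reads
\begin{equation}\label{eq:fft}
z_{j+nc}=\frac1{\sqrt K}\sum_{l=0}^{K-1}e^{-2\pi\mathrm i cl/K}\,e^{-2\pi\mathrm i jl/(Kn)}\,u^{(l)}_j,\qquad 0\le j<n,\quad 0\le c<K .
\end{equation}
For each $j$, this is a unitary map from $(u_j^{(l)})_l$ to $(z_{j+nc})_c$. An $n$-periodic mask therefore yields $K$ independent systems of length $n$ with a common mask.

Apply Lemma~\ref{le:tie}, tying each frequency and each band to its translates by multiples of $n$. We obtain $\Phi_{Kn}\ge\Phi_n$. Hence $\Phi_n$ converges to a Lipschitz function $\Phi$ that is concave in each variable.

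We write $\partial^+$ for a right partial derivative. By concavity, $\liminf_n\partial\Phi_n\ge\partial^+\Phi$. Also, $\partial^+\Phi$ is lower semicontinuous, because it is a supremum of continuous difference quotients.

\medskip\noindent\textit{2) The gain from new measurements:}

\begin{lemma}\label{le:gain}
If $t'>t$, then $\partial_t^+\Phi(s,t,q)\ge\limsup_n\Gamma_n(s,t',q)$.
\end{lemma}
\begin{IEEEproof}
Fix $K$ and $0<\delta\le(t'-t)/K$. At length $Kn$, a mask with parameters $(s,t+\delta)$ is a union $T_0\cup T_1$. Here $T_0$ has parameters $(s,t)$, and $T_1$ contains each band independently with probability $1-e^{-\delta}$. Tie $T_0$ as above, which does not increase the mean information. By submodularity,
\[
f(T_0\cup T_1)-f(T_0)\ge\sum_{\text{bands }J\subset T_1}\big[f(T_0\cup T_1)-f(T_0\cup(T_1\setminus J))\big].
\]
Keep only the bands $J$ that have no other translate in $T_1$. Given that $J$ is such a band, $T_0\cup(T_1\setminus J)$ is stochastically dominated by the periodic extension $T'$ of a length-$n$ mask $T$ with parameters $(s,t')$. Thus
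\begin{equation}\label{eq:gain}
\Phi_{Kn}(s,t+\delta,q)-\Phi_n(s,t,q)\ge\frac{(1-e^{-\delta})e^{-K\delta}}{Kn}\sum_J\E\big[f(T'\cup J)-f(T')\big].
\end{equation}

Fix $T$ and $J$, and let $J_0$ be $J$ reduced modulo $n$. Let $\bm e^{(l)}$ be the error of the posterior mean of $\bm u^{(l)}$ under the mask $T$. The system is invariant in distribution under a global phase rotation, so $\E[e^{(l)}_je^{(l)}_{j'}]=0$. It is also invariant under a cyclic shift of the entries, which multiplies $e_j^{(l)}$ by $e^{2\pi\mathrm ij/n}$. Hence the covariance of $\bm e^{(l)}$ is diagonal, with entry $v_j(T)$ for $j\notin T$. Finally, $\E|e_j^{(l)}|^4\le16\E|u_j^{(l)}|^4\le32B^4$.

By \eqref{eq:fft}, the error in $\bm z_{J\setminus T'}$ is a normalized sum of $K$ vectors of dimension at most $W$. Given the observations, these vectors are independent and centered. The conditional covariance and pseudo-covariance of the sum are averages of $K$ independent terms. They are therefore within $O(K^{-1/2})$, in $L^2$, of $\bm V=\mathrm{diag}(v_j(T))_{j\in J_0\setminus T}$ and of zero. The conditional fourth moments of the normalized summands have total mean $O(1/K)$.

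By Lyapunov's central limit theorem, the conditional law of the error approaches $\CN(\bm0,\bm V)$ as $K\to\infty$. The fourth moment bound upgrades this to convergence in mean-square Wasserstein-2 distance. The convergence is uniform in $n$, $T$ and $J$, since the argument applies along any sequence on which $\bm V$ converges. Lemma~\ref{le:cont}(a) now gives
\[
f(T'\cup J)-f(T')\ge\sum_{j\in J_0\setminus T}\log(1+\beta v_j(T))-o_K(1).
\]
Insert this in \eqref{eq:gain}. Let $n\to\infty$, divide by $\delta$, let $\delta\to0$, and finally let $K\to\infty$.
\end{IEEEproof}

By Lemma~\ref{le:gain} and \eqref{eq:deriv}, $\partial_t^+\Phi(s,t,q)\ge\partial_s^+\Phi(s,t',q)$. Letting $t'\downarrow t$ gives $\partial_t^+\Phi\ge\partial_s^+\Phi$. A Lipschitz function with this property is nondecreasing in the direction $(-1,1)$, as one sees by mollifying. Hence
\begin{equation}\label{eq:bands}
\Phi(0,t,0)\ge\Phi(t,0,0).
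\end{equation}
In the limit, bands are thus as informative as independently selected frequencies.

In the next two steps we take $W=1$. The mask then contains each frequency independently with probability $a=1-e^{-s-t}$. We write $\phi_n(a,q)$ and $\phi(a,q)$ for $\Phi_n$ and $\Phi$. A translation of the frequencies can be absorbed in $\bm\Theta$, so all frequencies play the same role.

\medskip\noindent\textit{3) Concentration of the extrinsic variance:}

\begin{lemma}\label{le:flat}
For fixed $q<1$, $\mathrm{var}[v_0(T)]\to0$ in measure as a function of $a\in(0,1)$.
\end{lemma}
\begin{IEEEproof}
For $k\ne0$, let $\Delta_k=v_0(T\setminus\{k\})-v_0(T\cup\{k\})\in[0,B^2]$ and $\iota_k=\E\Delta_k$. Then $\Sigma=\sum_k\iota_k=-\partial_a\E v_0(T)$, so $\int_0^1\Sigma\,da\le B^2$. We claim that $\max_k\iota_k\to0$ in measure.

Multiplying the frequencies by an odd number only permutes the i.i.d. inputs. Hence $\iota_k$ depends only on the order of $k$ in $\mathbb Z_n$. Fix a power of two $K$. If the order of $k$ exceeds $K$, then at least $K$ elements share it, and $\iota_k\le\Sigma/K$. It remains to treat $k=cn/K$ for each fixed $0<c<K$.

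Put $U=T\setminus\{0,k\}$ and
\[
g_n(a)=\E[f(U\cup\{0\})-f(U)],\qquad \tilde g_n(a)=\E[f(U\cup\{0,k\})-f(U\cup\{k\})].
\]
Both functions take values in $[0,C_0]$. Their difference is the mutual information between $y_0$ and $y_k$, given $U$ and the observations under $U$.

Since $k$ has even order, we can partition $\mathbb Z_n$ into pairs $\{j,j+k\}$. Tie each pair independently with probability $\gamma$, and let $\psi(\gamma)$ be the resulting value of $\E f/n$. Then $\psi(0)=\phi_n$. Each pair lies in one residue class modulo $n/K$, so Lemma~\ref{le:tie} gives $\psi(\gamma)\ge\phi_{n/K}$. Consequently $\psi(0)-\psi(\gamma)\le\phi_n-\phi_{n/K}\to0$.

Tying one pair lowers $\E f$ by $a(1-a)\E[(f_{10}-f_{00})-(f_{11}-f_{01})]$, where the subscripts show which members of the pair are selected. Both increments are nonincreasing in the rest of the mask. Fix $\delta>0$ and $a\in(\delta,1-\delta)$. For $\gamma\le\gamma_0(a,\delta)$, the selection within a pair lies stochastically between independent selections with probabilities $a-\delta$ and $a+\delta$. For these $\gamma$,
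\[
-\psi'(\gamma)\ge\tfrac12a(1-a)\big[g_n(a+\delta)-\tilde g_n(a-\delta)\big].
\]
Thus $\limsup_n[g_n(a+\delta)-\tilde g_n(a-\delta)]\le0$. Integrating over $a$ gives $\limsup_n\int_0^1(g_n-\tilde g_n)\,da\le2\delta C_0$. As $\delta$ is arbitrary, $g_n-\tilde g_n\to0$ in measure. Apply Lemma~\ref{le:cont}(b) to $y_0$, whose fourth moment is bounded and whose conditional mean is $\sqrt\beta$ times that of $z_0$. We get $\iota_k\to0$ in measure. Letting $K\to\infty$ proves the claim.

Talagrand's inequality \cite{Talagrand} for functions of independent Bernoulli$(a)$ variables states that
\[
\mathrm{var}[v_0(T)]\le C_a\sum_k\frac{\|\Delta_k\|_2^2}{1+\log(\|\Delta_k\|_2/\|\Delta_k\|_1)},
\]
with $C_a$ locally bounded on $(0,1)$. For $L>1$, split the sum according to whether $\|\Delta_k\|_2\le L\iota_k$. The right side is then at most $C_a\Sigma\,(L^2\max_k\iota_k+B^2/\log L)$. Let $n\to\infty$ and then $L\to\infty$.
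\end{IEEEproof}

\medskip\noindent\textit{4) Integration:}

For $W=1$ we have $\partial_t=(1-a)\partial_a$, $\Gamma_n=(1-a)\E\log(1+\beta v_0)$ and $\partial_q\phi_n=b(1-a)\E v_0$. Fix $q<1$. Along a subsequence, the variance in Lemma~\ref{le:flat} vanishes at almost every $a'$. Use Lemma~\ref{le:gain} at such values $a'>a$, and let $a'\downarrow a$. For all $a,q\in(0,1)$, we obtain
\begin{equation}\label{eq:hj}
\partial_a^+\phi\ge\log\Big(1+\frac{1-q}{1-a}\,\partial_q^+\phi\Big).
\end{equation}
For $0\le a<\alpha$, put $\rho(a)=(\alpha-a)/(1-a)$ and define the continuous function
\[
\Psi(a)=\min_{0<q<1}\big[\phi(a,q)+(1-a)\,d(\rho(a)\|q)\big].
\]
At a minimizer, $\partial_q^+\phi\ge(1-a)(\rho-q)/(q(1-q))$. So \eqref{eq:hj} gives $\partial_a^+\phi\ge\log(\rho/q)$, and by concavity the left derivative obeys the same bound. On the other hand,
\[
\partial_a\big[(1-a)\,d(\rho(a)\|q)\big]=-\log(\rho/q).
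\]
Using the same $q$ at $a-\delta$ shows that $\Psi(a)-\Psi(a-\delta)\ge-o(\delta)$. Hence $\Psi$ is nondecreasing. Now $\Psi(0)=\Lambda(\nu)$, while $\Psi(a)\le\phi(a,\rho(a))\to\phi(\alpha,0)$ as $a\uparrow\alpha$. Therefore
\begin{equation}\label{eq:product}
\phi(\alpha,0)\ge\Lambda(\nu).
\end{equation}

\medskip\noindent\textit{5) Uniformity in $\nu$:}

Divide the left side of \eqref{eq:good} by $n$. For fixed $\nu$, its limiting mean over $T$ is at least $\Lambda(\nu)$, by \eqref{eq:bands} and \eqref{eq:product}. Its variance is at most $WC_0^2/n$, by bounded differences.

Suppose that $\nu$ and $\nu'$ can be coupled with mean total variation distance $\delta$ between $\mu$ and $\mu'$. Then the signals can be coupled with mean-square distance at most $4B^2\delta$ per entry. By Lemma~\ref{le:cont}(a), both sides of \eqref{eq:good}, divided by $n$, are continuous in $\nu$ uniformly in $n$ and $T$. The space of measures $\nu$ is compact, so a union bound over a finite net proves Proposition~\ref{pr:A}.

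\subsection{Module B: Arbitrary Dependence}
Fix $\X$, $n$ and a mask $T$ that satisfies \eqref{eq:good}. The \emph{block channel} applies $\bm F_n$ to $n$ consecutive entries of $\bm{\Pi x}$ and observes the frequencies in $T$ at SNR $b$. Let $\bm y_{\rm blk}$ collect its outputs on $\lfloor N/n\rfloor$ disjoint blocks.

\begin{proposition}\label{pr:B}
There are constants $N_0$ and $C$, depending only on $\X,n,\alpha,b,\varepsilon$, with the following property. For $N\ge N_0$ and any random $\bm x\in\X^N$, there are a label $c=c(\bm x)$ with at most $C$ values and numbers $q_c\in(0,1)$ such that
\[
I(\bm x;\bm y_{\rm blk}|\bm\Pi)\ge I(\bm x;\sqrt{bq_c}\,\bm x+\bm w\,|\,c)+N\E\,d(\alpha\|q_c)-8\varepsilon N .
\]
\end{proposition}

Put $h=\log|\X|$. Choose a finite set $\Q\subset(0,1)$ containing $\alpha$ such that restricting $q$ to $\Q$ increases $\Lambda(\nu)$ by at most $\varepsilon$, for every $\nu$. This is possible because the functions $I_\nu$ are bounded by $h$ and are $B^2$-Lipschitz. Next choose integers $R\ge3$ and $K$ with
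\begin{equation}\label{eq:RK}
6B\sqrt b\,\Big(\frac{4h}{R-2}\Big)^{1/4}\le\varepsilon,\qquad \frac{Rh}{K}\le\varepsilon .
\end{equation}
Cut the permuted signal into $K$ \emph{active} batches and $R$ \emph{spare} batches, each of length $m=n\lfloor N/(n(K+R))\rfloor$. Only $O(1)$ entries are left over.

In a \emph{hybrid} experiment, each active batch is unobserved, or observed through the block channel, or observed in AWGN with SNR $bq$ for some $q\in\Q$. In addition, the first $r$ spare batches are revealed exactly, for some $0\le r\le R$. The interleaver is always known. The number of hybrids does not depend on $N$.

\medskip\noindent\textit{1) Construction of the label:}

For a hybrid with output $Y$, let $\ell=\log[p(\bm x|Y,\bm\Pi)/p(\bm x)]$ be its information density. We claim that
\begin{equation}\label{eq:conc}
\E(\ell-\E[\ell|\bm x])^2=O(N).
\end{equation}
Regard $Y$ as a list of outputs, one for each block of $n$ positions. Delete at most two of them, with inputs $\bm x_U$, and call the rest $Y^-$. This changes $\ell$ by
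\[
\log p(\bm x_U|Y,\bm\Pi)-\log p(\bm x_U|Y^-,\bm\Pi).
\]
This quantity has bounded second moment, because $\bm x_U$ takes at most $|\X|^{2n}$ values.

Now resample the noise and phases of one block, or transpose two positions of the permutation. Either move preserves the joint distribution, and it leaves the information density unchanged once the affected outputs are deleted. So either move changes $\ell$ by $O(1)$ in mean square. The spectral gap of random transpositions \cite{DS} gives $\mathrm{var}[g(\pi)]\le N\,\E(g(\pi)-g(\pi\tau))^2$ for a uniform permutation $\pi$ and a uniform transposition $\tau$. Together with the Efron--Stein inequality, this proves \eqref{eq:conc}.

We have $0\le\E[\ell|\bm x]\le-\log p(\bm x)$. The last variable has second moment $O(N^2)$ and exceeds $N(h+1)$ with probability at most $e^{-N}$. Let $c(\bm x)$ list the numbers $\min\{\E[\ell|\bm x]/N,h+1\}$ for all hybrids, rounded to multiples of a small constant $\delta$. This label takes a bounded number of values.

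Under the conditional law given $c$, the information density is $\ell^c=\ell-\log p(c|Y,\bm\Pi)+\log p(c)$, and $\E|\ell^c-\ell|\le2H(c)$. Define
\[
\Omega_c=\sum_{\rm hybrids}\E\Big[\big|\ell^c-\E[\ell^c|c]\big|\;\Big|\;c\Big].
\]
Each summand has mean at most $2\delta N+o(N)$. We choose $\delta$ so small that, for large $N$,
\begin{equation}\label{eq:omega}
|\Q|\,\E\,\Omega_c\le\varepsilon m .
\end{equation}
From now on we fix a value of $c$ and work under the conditional law.

\medskip\noindent\textit{2) Near independence at a minimizer:}

Consider the hybrid in which batches $1,\dots,k$ use the block channel, each active batch $l>k$ uses AWGN with SNR $bq_l$, and $r$ spare batches are revealed. Let $F_k(\bm q,r)$ be its mutual information, and put
\begin{equation}\label{eq:G}
G_k(r)=\min_{\bm q\in\Q^{K-k}}\Big[F_k(\bm q,r)+m\sum_{l>k}d(\alpha\|q_l)\Big].
\end{equation}
The spare batches are exchangeable. Hence $F_k(\bm q,\cdot)$ is concave, with increments in $[0,mh]$. Both properties pass to the minimum. So the numbers $\gamma_j=G_k(j+1)-G_k(j)$ are nonincreasing in $j$ and lie in $[0,mh]$.

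Fix $k\ge1$ and $2\le r\le R-1$, and let $\bm q$ attain $G_k(r)$. Let $\D$ consist of the outputs of this hybrid other than those of batch $k$, together with all of $\bm\Pi$ except the order and the phases within batch $k$. Given $\D$, let $\mu_1,\dots,\mu_m$ be the posterior marginals of the entries in batch $k$. Let $\tau_{k,r}$ be the expected relative entropy of their joint posterior with respect to $\mu_1\otimes\dots\otimes\mu_m$. We claim that
\begin{equation}\label{eq:tau}
\tau_{k,r}\le2(\gamma_{r-2}-\gamma_r),\qquad\text{and hence}\qquad\sum_{r=2}^{R-1}\tau_{k,r}\le4mh .
\end{equation}

The positions in batch $k$ and in the spare batches are exchangeable. Let $e_j$ be the entropy of the entry in one such position, given $\bm\Pi$, the outputs of the other active batches, and the entries in $j$ other such positions. Then $e_j$ is nonincreasing. With $E_j=e_{jm}+\dots+e_{jm+m-1}$,
\[
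\tau_{k,r}=me_{rm}-E_r\le E_{r-1}-E_r .
\]
Put $a_j=F_k(\bm q,j+1)-F_k(\bm q,j)$. The output of batch $k$ is no more informative than its entries, so $E_{j+1}\le a_j\le E_j$. Thus $\tau_{k,r}\le a_{r-2}-a_r$.

For our fixed $\bm q$, the bracket in \eqref{eq:G} lies above $G_k$ and touches it at $r$. Therefore
\[
a_r\ge\gamma_r,\qquad a_{r-2}+a_{r-1}\le\gamma_{r-2}+\gamma_{r-1}\le2\gamma_{r-2}.
\]
Since $a_{r-1}\ge a_r$, we get $a_{r-2}-a_r\le2\gamma_{r-2}-2\gamma_r$. This proves \eqref{eq:tau}. Note that the minimizer is free to change with $r$.

\medskip\noindent\textit{3) Replacement of one batch:}

Keep $k$, $r$ and $\bm q$ as above. Let $J$ be the information carried by the block outputs of batch $k$, given $\D$ and $\bm\Pi$.

Marton's inequality \cite{Marton} states that a law on $\X^m$ at relative entropy $\tau$ from a product law can be coupled to it with mean Hamming distance at most $\sqrt{m\tau/2}$. By Lemma~\ref{le:cont}(a), replacing the posterior of the batch with the product of its marginals changes $J$ by at most $6B\sqrt b\,m(\tau_{k,r}/m)^{1/4}$.

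After this replacement, the informations of the $m/n$ blocks add. Let $\nu$ be the empirical distribution of $\mu_1,\dots,\mu_m$. Given $\D$, the order and phases within the batch are uniform. So the marginals in one block are sampled from $\nu$ without replacement, which is within total variation $n^2/m$ of i.i.d. sampling. As \eqref{eq:good} holds for every $\nu$,
\begin{equation}\label{eq:J}
J\ge m\,\E\min_{q\in\Q}\big[I_\nu(bq)+d(\alpha\|q)\big]-2\varepsilon m-6B\sqrt b\,m(\tau_{k,r}/m)^{1/4}-O(1).
\end{equation}

Let $J_q(\D)$ be the information in an AWGN observation of batch $k$ with SNR $bq$, computed under the true posterior given the realization $\D$. This channel is memoryless, so $J_q(\D)\le mI_\nu(bq)$. Moreover, $J_q(\D)$ is the conditional mean, given $\D$, of the difference between the information densities of two hybrids. Hence $\E|J_q-\E J_q|\le\Omega_c$, and the first term in \eqref{eq:J} is at least
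\[
\min_{q\in\Q}\big[\E J_q+m\,d(\alpha\|q)\big]-|\Q|\,\Omega_c .
\]
Add $I(\bm x;\D)+m\sum_{l>k}d(\alpha\|q_l)$ to both sides of \eqref{eq:J}. The left side becomes $G_k(r)$, and the minimum becomes one of the candidates for $G_{k-1}(r)$. Therefore
\[
G_k(r)\ge G_{k-1}(r)-2\varepsilon m-6B\sqrt b\,m(\tau_{k,r}/m)^{1/4}-|\Q|\,\Omega_c-O(1).
\]
Sum over $k$ and average over $2\le r\le R-1$. Using \eqref{eq:tau}, Jensen's inequality, \eqref{eq:RK} and monotonicity in $r$, we obtain
\begin{equation}\label{eq:telescope}
G_K(R)\ge G_0(0)-3\varepsilon N-K|\Q|\,\Omega_c-O(1).
\end{equation}

\medskip\noindent\textit{4) The two ends:}

Clearly $G_K(R)\le I(\bm x;\bm y_{\rm blk}|\bm\Pi)+Rmh$, and $Rmh\le\varepsilon N$.

For the other end, represent the SNR levels in $b\Q$ by nested families of independent Gaussian observations. This shows that the function minimized in $G_0(0)$ is submodular on the lattice $\Q^K$. Its minimizers are therefore closed under the coordinatewise maximum. The function is also symmetric, because the batches are exchangeable. Taking the maximum over all permutations of one minimizer gives a constant minimizer $(q_c,\dots,q_c)$.

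Comparison with $q=\alpha$ shows that $d(\alpha\|q_c)\le h$. The $N-Km$ inactive entries carry at most $h$ nats each, and $(N-Km)h\le\varepsilon N+O(1)$. Thus
\[
G_0(0)\ge I(\bm x;\sqrt{bq_c}\,\bm x+\bm w)+Nd(\alpha\|q_c)-2\varepsilon N-O(1).
\]
Insert these two bounds in \eqref{eq:telescope}, average over $c$, and use \eqref{eq:omega}. The total error is at most $7\varepsilon N+O(1)$. Since $c$ is a function of $\bm x$, conditioning on it does not increase $I(\bm x;\bm y_{\rm blk}|\bm\Pi)$. This proves Proposition~\ref{pr:B}.

\subsection{Overall Lower Bound}
Fix $\varepsilon>0$ and let $\bm x$ satisfy \eqref{eq:power}. None of the choices below depends on the distribution of $\bm x$.

\medskip\noindent\textit{1) Reduction to a finite alphabet:}

Round $\bm x$ to the lattice $\delta(\mathbb Z+\mathrm i\mathbb Z)$. Write the result as $\bm x'+\bm x''$, where $\bm x'$ keeps the entries of modulus at most $B$ and $\bm x''$ keeps the others. A uniformly chosen entry of $\bm x''$ has bounded second moment and is nonzero with probability $O(B^{-2})$. For fixed $\delta$, it follows that $H(\bm x'')/N=O(B^{-2}\log B)$.

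Consider a Gaussian channel with unit noise whose matrix has norm at most $\sqrt b$ and may depend on side information. By Lemma~\ref{le:cont}(a), rounding changes its conditional mutual information by at most $3N\delta\sqrt b$. Removing $\bm x''$ changes it by at most $H(\bm x'')$, since the two outputs have equal entropies given $\bm x''$. Choose $\delta$ and then $B$ so that the total change is at most $\varepsilon N$. The entries of $\bm x'$ now lie in a fixed finite alphabet $\X$.

\medskip\noindent\textit{2) Reduction to blocks:}

Let $W\le n$ be powers of two, with $W$ large, and put $L=n/W$. For each $l$, tie the frequencies $k$ with $k/N\in[l/L,(l+1)/L)$. By Lemma~\ref{le:tie}, this does not increase the information. Let $\chi$ be the indicator of the union of the selected intervals, and put
\[
\bm P_N=\bm F_N^{\rm H}\,\mathrm{diag}(\chi(k/N))\,\bm F_N .
\]
The tied observation of $\bm x'$ is equivalent to $\sqrt b\,\bm P_N\bm\Pi\bm x'+\bm w$. Let $\bm Q$ be block diagonal, with $\lfloor N/n\rfloor$ copies of $\bm P_n$ followed by zeros. Replacing $\bm P_N$ with $\bm Q$ gives the block channel, with $T$ distributed as in Proposition~\ref{pr:A}. We claim that, uniformly in $n$ and $\chi$,
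\begin{equation}\label{eq:frob}
\limsup_{N\to\infty}\frac1N\|\bm P_N-\bm Q\|_F^2=O(W^{-1/4}).
\end{equation}

Let $\tilde\chi$ be the Fej\'er mean of $\chi$ of degree $D=\lceil L\sqrt W\rceil$. It takes values in $[0,1]$. At distance at least $W^{-1/4}/L$ from the points $l/L$, it differs from $\chi$ by $O(W^{-1/4})$. On the grids of size $n$ and $N\ge n$, the mean-square difference is therefore $O(W^{-1/4})$. So we may replace $\chi$ with $\tilde\chi$ in both matrices.

After this replacement, the rows have norm at most one and contain the same $2D+1$ Fourier coefficients. The two matrices agree except in the rows within $D$ of a block boundary and in the last $n$ rows. These form a fraction $O(W^{-1/2})+o(1)$ of all rows, which proves \eqref{eq:frob}.

The interleaver gives $\E\|(\bm P_N-\bm Q)\bm\Pi\bm x'\|^2\le B^2\|\bm P_N-\bm Q\|_F^2$. By Lemma~\ref{le:cont}(a), we can fix $W$ so that passing to $\bm Q$ costs at most $\varepsilon N$, for every $n$ and all large $N$. We then fix $n$ according to Proposition~\ref{pr:A}.

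\medskip\noindent\textit{3) Conclusion of the proof:}

Suppose that $T$ satisfies \eqref{eq:good}, and apply Proposition~\ref{pr:B} to $\bm x'$. The label $c$ is a function of $\bm x$. Return from $\bm x'$ to $\bm x$ in the AWGN term, at a cost of $\varepsilon N$, and use \eqref{eq:event}. The information in the block outputs of $\bm x'$ is then at least
\[
N\E\big[i_{\bm x}(bq_c)+d(\alpha\|q_c)\big]-H(c)-9\varepsilon N\ge N(\Lambda_N-9\varepsilon)-O(1).
\]
Such masks have probability at least $1-\varepsilon$, and the other masks contribute a nonnegative amount. Including the costs of the two reductions,
\[
\frac1NI(\bm x;\bm y|\bm A)\ge\Lambda_N-\varepsilon\big(11+\log(1+b)\big)-o(1).
\]
Together with \eqref{eq:upperfinal}, this proves Theorem~\ref{th:mi}.

\section{Proofs of Theorem~\ref{th:mmse} and Corollary~\ref{co:opt}}
\subsection{Proof of Theorem~\ref{th:mmse}}
The functions $i_{\bm x}$ are monotone and $\mathcal I$ is continuous. So the convergence in Assumption~\ref{as:stable} holds in $L^1$ for the supremum over $[0,b]$. Theorem~\ref{th:mi} then gives \eqref{eq:limit} for every $\alpha$ and $b$. Call the limit $\Lambda(\alpha,b)$.

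After adding the binary entropy of $\alpha$, this limit is a minimum of affine functions of $\alpha$, with slopes $\log(b/\eta-1)$. Two different minimizers produce a kink, and a concave function has only countably many kinks. This proves the uniqueness claim.

Suppose that $\eta_\star$ is unique, and put $q=\sigma^2\eta_\star\le\alpha$. The sum of a concave function and a smooth function is differentiable at an interior minimum. Hence
\begin{equation}\label{eq:stationary}
mmse(\eta_\star)=\frac{\sigma^2(\alpha-q)}{q(1-q)}.
\end{equation}
Part (b) follows by substituting $v_\star=\sigma^2(\alpha-q)/(q(1-\alpha))$. By uniqueness and the envelope theorem,
\begin{equation}\label{eq:envelope}
\partial_\alpha\Lambda=\log(1+bv_\star),\qquad\partial_b\Lambda=\frac{\alpha v_\star}{1+bv_\star}.
\end{equation}

We now use exactly $M$ rows. The mutual information is concave in $b$, and it is concave in $M$ by submodularity. Its increments in $M$ and its normalized derivative in $b$ therefore converge to the values in \eqref{eq:envelope}. In particular, the average MMSE of a selected coefficient tends to $v_\star/(1+bv_\star)$. This holds with either $M$ or $M+1$ rows.

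Let $k$ be a uniformly chosen unselected row. Let $e_N(s)$ be the MMSE of $z_k$ given $(\bm y,\bm S,\bm\Pi,k)$ and $\sqrt s\,z_k+w$. We have just shown that
\begin{equation}\label{eq:two}
\int_0^be_N(s)\,ds\to\log(1+bv_\star),\qquad e_N(b)\to\frac{v_\star}{1+bv_\star}.
\end{equation}
By \eqref{eq:immse}, the second limit implies $\liminf e_N(s)\ge v_\star/(1+sv_\star)$ on $[0,b]$. This lower bound integrates to the first limit. Since $e_N$ is monotone, $e_N(s)\to v_\star/(1+sv_\star)$ for every $s\in(0,b)$.

The random phases give $\E[|z_k|^2|\bm x]=\|\bm x\|^2/N$ and $\E[|z_k|^4|\bm x]\le2(\|\bm x\|^2/N)^2$. So $|z_k|^2$ is uniformly integrable. An observation of SNR $s$ carries at most $s$ nats, and Lemma~\ref{le:cont}(b) with $s\to0$ yields $e_N(0)\to v_\star$. By unitarity, the MMSE per entry of $\bm x$ tends to
\[
(1-\alpha)v_\star+\frac{\alpha v_\star}{1+bv_\star},
\]
which equals \eqref{eq:stationary}. This proves (a).

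For (c), let $\hat z_k$ be the posterior mean. The expected relative entropy of the conditional law of $z_k-\hat z_k+\sigma w$ with respect to $\CN(0,v_\star+\sigma^2)$ equals
\[
\log(1+bv_\star)-\int_0^be_N(s)\,ds+\frac{e_N(0)-v_\star}{v_\star+\sigma^2},
\]
which tends to zero. By Pinsker's inequality, the conditional characteristic functions converge uniformly in probability. Dividing by the characteristic function of $\sigma w$ proves (c).

\subsection{Proof of Corollary~\ref{co:opt}}
Let $\bm V$ be an independent Haar unitary matrix. Then $\bm{AV}$ is distributed as $M$ rows of a Haar matrix. For each value of $\bm V$, the signal $\bm{Vx}$ has the same $\Lambda_N$ as $\bm x$. The uniformity in Theorem~\ref{th:mi} gives (a).

For (b), fix a signal in $\mathcal C_N$ and a value of $\bm A'$. The quantity $I(\bm x;\bm A'\bm{Vx}+\sigma\bm w|\bm V)$ is a symmetric nondecreasing function of the $M$ squared singular values of $\bm A'$. It is also concave, because the mutual information of parallel Gaussian channels is jointly concave in their SNRs for any input \cite{PP}. Under $\|\bm A'\|_F^2\le M$, it is thus largest when all singular values equal one. By (a) and Theorem~\ref{th:mi}, it is at most $I(\bm x;\bm y|\bm A)+o(N)$, uniformly in the signal. After averaging over $\bm A'$, some fixed value of $\bm V$ satisfies the same bound. The law of $\bm{Vx}$ belongs to $\mathcal C_N$, and (b) follows.

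\section{Examples}
\noindent\textit{1) The effect of the permutation:}
The signal of Section~\ref{sec:standard} has $\mathcal I(\eta)=\frac12\log(1+2\eta)$. At $\alpha=1/2$, the limit \eqref{eq:limit} is at least $\frac12\log(b/2)$, whereas \eqref{eq:bad} grows like $\frac38\log b$. So Theorem~\ref{th:mi} is false without the permutation.

\smallskip\noindent\textit{2) Independent entries:}
For the Bernoulli-Gaussian signal of \cite{MYP}, $\bm{\Pi x}$ has the law of $\bm x$ for every fixed $\bm\Pi$. The interleaver can then be omitted, and \eqref{eq:limit} reduces to the replica formula that was conjectured for the DFT in \cite{TCVS}.

\smallskip\noindent\textit{3) Sources with memory at high SNR:}
Suppose that Assumption~\ref{as:stable} holds and that $\eta\cdot mmse(\eta)\to\lambda<\alpha$ as $\eta\to\infty$. As $\sigma\to0$, the objective in \eqref{eq:limit} is $(\lambda+o(1))\log b$ at $\eta=\alpha b$. For bounded $\eta$ it is at least $\alpha\log b-O(1)$. Hence $\eta_\star\to\infty$, and \eqref{eq:stationary} gives $q\to(\alpha-\lambda)/(1-\lambda)$. Along noise levels with a unique minimizer, the limiting MMSE is therefore
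\[
\Big(\frac{\lambda(1-\lambda)}{\alpha-\lambda}+o(1)\Big)\sigma^2,
\]
whatever the dependence between the entries.

\smallskip\noindent\textit{4) Coded signals:}
Suppose that a codebook of rate $R$ satisfies Assumption~\ref{as:stable} with $\mathcal I(\eta)=\min\{R,\log(1+\eta)\}$, the best curve that its rate and power allow. Since $\min_q[\log(1+bq)+d(\alpha\|q)]=\alpha\log(1+b)$, the limit \eqref{eq:limit} equals $\min\{R,\alpha\log(1+b)\}$. If $R<\alpha\log(1+b)$, the unique minimizer is $q=\alpha$, and the MMSE vanishes. Thus one such codebook can be recovered in mean square at every pair $(\alpha,\sigma^2)$ whose capacity exceeds $R$.

\section{Conclusion and Discussions}
With a random permutation and random phases, the mutual information of partial DFT sensing is asymptotically determined by the AWGN behavior of the signal, for every signal of bounded power. Under Assumption~\ref{as:stable} and uniqueness of the minimizer, the optimal error is given by the fixed point of the turbo state evolution that minimizes \eqref{eq:limit}.

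These results concern optimal estimation. We do not claim that the turbo iteration reaches this fixed point, and its state evolution can stop at a worse one when several exist. The proof also keeps $\alpha$ and $\sigma^2$ fixed and gives no rate of convergence. A quantitative version of Proposition~\ref{pr:A} would be the main step toward bounds at finite length.

\end{document}
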